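# A Short Convergence Proof for Decentralized Policy Gradient in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Zeng, Anwar, Doan, Raychowdhury and Romberg (2021), which states that decentralized policy gradient reaches an approximate stationary point of the multi-task objective in finite time. The proof consists of two lemmas. The first bounds the derivatives of the value function by Fisher's identity, and the second handles the network by one application of the mean value theorem. The resulting bound holds for every constant step size. The same lemmas give their global optimality guarantee, with a smaller iteration count than the explicit one in their supplement. A two-armed bandit shows that two bounds in that paper need correction: a factor $1/N$ in the stationarity bound, and the $\mathcal O(\epsilon^{-2})$ form of the iteration count.

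## 1 INTRODUCTION

In multi-task reinforcement learning (MTRL), one policy has to serve several Markov decision processes (MDPs). Zeng et al. (2021) assign each MDP to an agent in a network. Every agent averages its parameter with those of its neighbors and takes a regularized policy gradient step. Their main result (Theorem 1) bounds the gradient of the total value at each agent's own parameter. Their Theorem 2 deduces global optimality under an assumption on state visitation.

The original proof differentiates the resolvent of the transition matrix and rewrites the algorithm as gradient descent on a penalized Lyapunov function. It then transfers the resulting bound three times: to the average of the local regularized gradients, to the unregularized gradients, and to the parameter of a single agent. We show that none of these steps is needed.

**Main Contributions**

- We prove the stationarity theorem from two short lemmas (Section B.1). At each iteration, one small ball contains all the agents together with the entire step of their mean. The progress of the mean can therefore be compared directly with the unregularized gradient at any agent. The proof uses no Lyapunov function, descent lemma, policy gradient formula or restriction on the step size.

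- We deduce global optimality by reading off the sign of each gradient coordinate (Sections B.2 and B.3). The usual lower bound on the action probabilities is not needed.

- We identify two bounds of Zeng et al. that are false as written (Section 4.2). Their Theorem 1 holds, but its hidden constant must depend on $N$. Their Theorem 2 holds with the explicit count derived in their supplement. We do not prove the $\mathcal O(\epsilon^{-2})$ count in its statement; we give counterexamples to it.

### 1.1 Related Works

The Lyapunov argument of Zeng et al. follows K. Yuan et al. (2016) and J. Zeng and Yin (2018). Later work on MTRL studies other algorithms, such as natural policy gradient (Yang et al., 2023) and bias correction through a server (Zhu et al., 2024). We know of no later proof written for the original algorithm.

The shortest alternative we know would combine three existing tools.

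- **Smoothness.** R. Yuan et al. (2022) obtain a smoothness constant of order $(1-\gamma)^{-2}$ from likelihood ratios. They estimate the two terms of the Hessian separately and show that scores at different times are orthogonal. Our Lemma 1 also uses likelihood ratios, but the classical Fisher identity replaces the estimates on the scores. That the two terms have opposite signs was observed by Furmston and Barber (2012).

- **The mean iterate.** K. Yuan et al. (2016), Lian et al. (2017) and Koloskova et al. (2020) treat the mean as an inexact gradient method. Our Lemma 2 borrows this viewpoint and the standard consensus estimate. The usual descent argument needs a small step size and bounds the regularized gradient at the mean, so two transfers would remain. Lemma 2 needs neither the restriction nor the transfers.

- **Near-optimality.** Agarwal et al. (2021, Theorem 5.2) show that a small regularized gradient implies near-optimality, by first bounding action probabilities from below. Our Proposition 1 shortens this argument and its multi-task version in Zeng et al. It uses the performance difference identity of Kakade and Langford (2002) and the gradient formula of Sutton et al. (2000). We derive both, in the standard way.

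## 2 MULTI-TASK REINFORCEMENT LEARNING

Agent $j\in\{1,\dots,N\}$ has a finite MDP $(\mathcal S_j,\mathcal A,\mathcal P_j,\mathcal R_j,\gamma_j)$ with rewards in $[0,1]$ and $\gamma_j\in(0,1)$. Put $\mathcal S=\bigcup_j\mathcal S_j$ and $H_j=1/(1-\gamma_j)$. For a stationary policy $\pi$ and an initial distribution $\nu$, the value and the discounted visitation distribution are

$$V_j^\pi(\nu)=\sum_{t\ge0}\gamma_j^t\,\mathbb E\,\mathcal R_j(s^t,a^t)\in[0,H_j],\qquad d_{j,\nu}^\pi(s)=\frac1{H_j}\sum_{t\ge0}\gamma_j^t\,\mathbb P(s^t=s)\ge\frac{\nu(s)}{H_j}.$$

The advantage is $A_j^\pi(s,a)=\mathcal R_j(s,a)+\gamma_j\sum_{s'}\mathcal P_j(s'|s,a)V_j^\pi(s')-V_j^\pi(s)$.

For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\pi_\theta(a|s)=e^{\theta_{s,a}}/\sum_{a'}e^{\theta_{s,a'}}$, and write $V_j(\theta;\nu)=V_j^{\pi_\theta}(\nu)$. Given initial distributions $\rho_j$, the objective to be maximized is

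$$V(\theta;\boldsymbol\rho)=\sum_{j=1}^NV_j(\theta;\rho_j).$$

Vectors carry the Euclidean norm and Hessians the operator norm.

## 3 DECENTRALIZED POLICY GRADIENT

For $\lambda\ge0$ and an initial distribution $\mu_j$, the local objective of agent $j$ is

$$L_j^\lambda(\theta;\mu_j)=V_j(\theta;\mu_j)-\lambda\,\mathrm{RE}(\theta),\qquad \mathrm{RE}(\theta)=-\frac1{|\mathcal S||\mathcal A|}\sum_{s,a}\log\pi_\theta(a|s)-\log|\mathcal A|\ \ge0 .$$

**Algorithm 1** (Zeng et al., 2021). For $k=0,1,\dots$, each agent $i$ computes $g_i^k=\nabla L_i^\lambda(\theta_i^k;\mu_i)$ and sets

$$\theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\alpha g_i^k. \tag{1}$$

As in the original proofs, the agents start from a common point $\theta^0$. Remark 1 removes this convention from Theorem 1.

## 4 CONVERGENCE ANALYSIS

**Assumption 1.** The matrix $W$ is doubly stochastic with positive diagonal. For $i\ne j$, the entry $W_{ij}$ is positive exactly when $ij$ is an edge of a given connected undirected graph.

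Let $\sigma_2$ and $\sigma_N$ be the second largest and the smallest singular values of $W$, with $\sigma_2=0$ if $N=1$. The matrix $W^\top W$ is symmetric, stochastic and positive on every edge, so its top eigenvalue $1$ is simple, with eigenvector $\mathbf 1$. Hence

$$\sigma_2<1,\qquad \|Wx\|\le\sigma_2\|x\|\quad\text{for all }x\perp\mathbf 1. \tag{2}$$

We use three constants, of which $D$ is the same as in Zeng et al.:

$$H=\frac1N\sum_jH_j,\qquad \beta=\frac1N\sum_jH_j^2,\qquad D=N(\beta+2\lambda).$$

**Theorem 1.** *Let Assumption 1 hold and let $\mu_j=\rho_j$ for all $j$. For every $\alpha>0$ and $K\ge1$, the iterates of Algorithm 1 satisfy*

$$\min_{k<K}\max_i\Big\|\frac1N\sum_{j=1}^N\nabla V_j(\theta_i^k;\rho_j)\Big\|^2\le\frac{2H}{K\alpha}+\frac{12\beta^2D^2\alpha^2}{(1-\sigma_2)^2}+\frac{2\lambda^2}{|\mathcal S|}. \tag{3}$$

The proof is in Section B.1. For each fixed $i$, and for $\alpha$ below a threshold, Zeng et al. state the bound

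$$\mathcal O\Big(\frac1{K\alpha}+\frac{\alpha^2}{N(1-\sigma_2)^2\sum_j(1-\gamma_j)^6}+\frac{\lambda^2}N\Big). \tag{4}$$

Theorem 1 gives (4) for every $\alpha$, with a constant depending only on $N$ and the discount factors. This is immediate for $\lambda\le1$. For $\lambda>1$, the left side of (3) is at most $\beta^2\le\beta^2\lambda^2$ by Lemma 1.

The explicit bound in their supplement is

$$\frac{16N\big(H+\lambda\,\mathrm{RE}(\theta^0)\big)}{K\alpha}+\frac{512D^2\alpha^2}{(1-\sigma_2)^2}\cdot\frac1N\sum_jH_j^6+\frac{16\lambda^2}N. \tag{5}$$

The first two terms of (3) are smaller than those of (5), and the third is no larger when $N\le8|\mathcal S|$. For general $N$, (5) is false (Section 4.2). Its derivation drops a sum over the agents, and restoring that sum turns the last term into $16\lambda^2$. After this repair, (3) improves every term.

### 4.1 Achieving Global Optimality

Let $\pi^*$ maximize $\sum_jV_j^\pi(\rho_j)$ over stationary policies, and call the maximum $V^*$. With the convention $0/0=0$, suppose that the mismatch coefficient

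$$M=\max_{j,\ s\in\mathcal S_j}\frac{H_j\,d_{j,\rho_j}^{\pi^*}(s)}{\mu_j(s)}$$

is finite. We need the second assumption of Zeng et al. only for the distributions $\mu_j$ that the algorithm uses.

**Assumption 2.** For every $\theta$ and $s$, the ratio $w_\theta(s)=d_{j,\rho_j}^{\pi^*}(s)/d_{j,\mu_j}^{\pi_\theta}(s)$ is the same for all $j$ with $s\in\mathcal S_j$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Given $\epsilon>0$, put $\lambda=\epsilon/(2NM)$ and $\Delta=H+\lambda\,\mathrm{RE}(\theta^0)$. Suppose that*

$$0<\alpha\le\frac{\lambda(1-\sigma_2)}{4|\mathcal S||\mathcal A|\,D\,(\beta+\lambda/|\mathcal S|)},\qquad K\ge\frac{4|\mathcal S|^2|\mathcal A|^2\Delta}{\alpha\lambda^2}. \tag{6}$$

*Then $\min_{k<K}\max_i\{V^*-V(\theta_i^k;\boldsymbol\rho)\}\le\epsilon/2$.*

To compare, put $B=\sum_j(8H_j^3+2\lambda/|\mathcal S|)$. For the same $\lambda$, the supplement of Zeng et al. obtains error $\epsilon$ under the conditions

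$$\alpha<\frac1B\min\Big\{1+\sigma_N,\ \frac{\lambda N(1-\sigma_2)}{4|\mathcal S||\mathcal A|D}\Big\},\qquad K\ge\frac{2N^3\Delta}{\alpha(1+\sigma_N-\alpha B)}\Big(\frac{\lambda N}{2|\mathcal S||\mathcal A|}-\frac{2\alpha BD}{1-\sigma_2}\Big)^{-2}.$$

Since $B\ge N(\beta+\lambda/|\mathcal S|)$, every step size they allow satisfies (6). Since $1+\sigma_N\le2$, their count is at least $N$ times ours. Both step-size conditions force $\alpha=\mathcal O(\epsilon)$, so both counts are at best of order $\epsilon^{-3}$.

### 4.2 Why the Corrections Are Needed

Theorem 2 of Zeng et al. summarizes the count above as

$$K\ge\mathcal O\Big(\frac{|\mathcal S|^2|\mathcal A|^2M^2\sum_jH_j^6}{(1-\sigma_2)^2\epsilon^2}\Big). \tag{7}$$

Consider $N$ identical tasks with one state, two actions with rewards $1$ and $0$, and discount factor $1/2$. Let $W=\mathbf 1\mathbf 1^\top/N$. Both assumptions hold, and (7) reads $\mathcal O(N/\epsilon^2)$. Section A verifies the following facts. In (b) and (c), $\epsilon\le N/2$, $\lambda$ is as in Theorem 2, and $\alpha$ is any step size allowed by (6).

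**(a)** For $\lambda=3/2$ and a suitable start, the left side of (3) equals $9/32$ for all $N$, $K$ and $\alpha$. Letting $K\to\infty$ and then $\alpha\to0$ shows that (5) fails for $N>128$, and that the constant in (4) must depend on $N$.

**(b)** From the uniform policy, reaching error $\epsilon$ takes at least $2N^3/(5\epsilon^2)$ iterations. So (7) is false with an absolute constant, even for this start.

**(c)** From a suitable start with $\Delta\le3$, reaching error $\epsilon$ takes at least $1/(5\alpha\lambda^2)\ge N^4/\epsilon^3$ iterations. So (7) is false even if its constant may depend on the tasks and the network. Here $K\ge48/(\alpha\lambda^2)$ suffices by (6), so our count is attained up to an absolute constant.

## 5 CONCLUSION

Both guarantees for decentralized policy gradient follow from a derivative bound and one application of the mean value theorem, with a sign check added for global optimality. The start in example (c) depends on $\epsilon$. Neither our argument nor the original one decides whether, for $\alpha$ proportional to $\epsilon$, a count $C\epsilon^{-2}$ holds when $C$ may depend on both the problem and a fixed start.

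---

# Supplementary Materials

## A Computation Details of the Examples in Section 4.2

The proofs in Section B do not depend on this section.

The agents agree at all times, because their tasks and starting points agree. Let $x$ be the parameter of the rewarded action minus that of the other action, and let $p=e^x/(1+e^x)$. Then

$$V_j=2p,\qquad \nabla V_j=2p(1-p)\,(1,-1),\qquad \mathrm{RE}=\log\cosh(x/2),$$

and one iteration adds to $x$ the amount

$$\alpha\big[4p(1-p)+\lambda(1-2p)\big]. \tag{8}$$

**(a)** For $\lambda=3/2$ and $p=3/4$, (8) vanishes. The policy never changes, and $\|\nabla V_j\|^2=2(3/8)^2=9/32$.

In (b) and (c) we have $M=2$ and $\lambda=\epsilon/(4N)\le1/8$, and (6) gives $\alpha\le\lambda/N$. The error is $2N(1-p)$. It is at most $\epsilon$ exactly when $e^x\ge1/(2\lambda)-1$, which forces $x>0$.

**(b)** The increment (8) is at most $5\alpha(1-p)\le\min\{1,5\alpha e^{-x}\}$. Since $e^y\le1+2y$ on $[0,1]$, each iteration raises $e^x$ by at most $10\alpha$. Starting from $e^x=1$, the number of iterations needed is at least

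$$\frac{1/(2\lambda)-2}{10\alpha}\ge\frac1{40\alpha\lambda}\ge\frac N{40\lambda^2}=\frac{2N^3}{5\epsilon^2}.$$

**(c)** Start at $x=-2/\lambda$. Then $\mathrm{RE}\le|x|/2=1/\lambda$, so $\Delta\le3$. While $x\le-1/\lambda$, we have $p\le e^{-1/\lambda}\le\lambda$, so (8) is at most $5\alpha\lambda$. Leaving this region takes at least $1/(5\alpha\lambda^2)\ge N/(5\lambda^3)\ge N^4/\epsilon^3$ iterations.

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 1.** *For all $j$, $\nu$ and $\theta$,*

$$\|\nabla V_j(\theta;\nu)\|\le H_j^2,\quad \|\nabla^2V_j(\theta;\nu)\|\le H_j^2,\quad \|\nabla\mathrm{RE}(\theta)\|\le|\mathcal S|^{-1/2},\quad \|\nabla^2\mathrm{RE}(\theta)\|\le|\mathcal S|^{-1}.$$

*In particular, $\sum_j\|g_j^k\|\le D$ for all $k$.*

*Proof.* Let primes denote derivatives in $\theta$ along a unit vector $u=(u_s)_{s\in\mathcal S}$. Differentiating the softmax gives

$$\big(\log\pi_\theta(a|s)\big)''=-\operatorname{Var}_{a'\sim\pi_\theta(\cdot|s)}(u_{s,a'})\in\big[-\|u_s\|^2,\,0\big]. \tag{9}$$

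Averaging over $(s,a)$ shows $0\le\mathrm{RE}''\le1/|\mathcal S|$. Also

$$\frac{\partial\,\mathrm{RE}}{\partial\theta_{s,a}}=\frac1{|\mathcal S|}\Big(\pi_\theta(a|s)-\frac1{|\mathcal A|}\Big), \tag{10}$$

and $\sum_a(\pi_\theta(a|s)-1/|\mathcal A|)^2\le1$, so $\|\nabla\mathrm{RE}\|^2\le1/|\mathcal S|$.

Now fix $t$. There are finitely many possible paths $(s^0,a^0,\dots,s^t,a^t)$. Each has probability $e^\ell$, where $\ell$ is $\sum_{m\le t}\log\pi_\theta(a^m|s^m)$ plus a term independent of $\theta$. By (9), $0\le-\ell''\le t+1$. Differentiating $\sum_{\text{paths}}e^\ell=1$ twice gives Fisher's identity

$$\mathbb E[(\ell')^2]=\mathbb E[-\ell'']\le t+1 .$$

For $R=\mathcal R_j(s^t,a^t)\in[0,1]$ we have

$$(\mathbb ER)'=\mathbb E[R\,\ell'],\qquad (\mathbb ER)''=\mathbb E[R\,(\ell')^2]-\mathbb E[R\,(-\ell'')].$$

The first is at most $\sqrt{t+1}$ in absolute value, by Cauchy–Schwarz. The second is a difference of two numbers in $[0,t+1]$. So both are at most $t+1$ in absolute value, uniformly in $\theta$ and $u$. We may therefore differentiate the series for $V_j$ term by term, which gives

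$$|V_j'|,\ |V_j''|\le\sum_{t\ge0}(t+1)\gamma_j^t=H_j^2.\qquad\square$$

**Lemma 2.** *Let Assumption 1 hold. Let $f_1,\dots,f_N$ be functions such that $\nabla f_j$ is $b_j$-Lipschitz and $\|g_j^k-\nabla f_j(\theta_j^k)\|\le\eta$ for all $j,k$. Put*

$$f=\frac1N\sum_jf_j,\qquad r=\frac{\alpha D}{1-\sigma_2},\qquad \delta=\frac{2r}N\sum_jb_j .$$

*Then*

$$\min_{k<K}\max_i\|\nabla f(\theta_i^k)\|^2\le\frac{2(\sup f-f(\theta^0))}{K\alpha}+\delta^2+(\delta+\eta)^2 .$$

*Proof.* Let bars denote averages over the agents. Since $W$ is doubly stochastic, (1) gives

$$\bar\theta^{k+1}=\bar\theta^k+\alpha\bar g^k,\qquad \theta_i^{k+1}-\bar\theta^{k+1}=\sum_jW_{ij}(\theta_j^k-\bar\theta^k)+\alpha(g_i^k-\bar g^k).$$

Put $e_k=(\sum_i\|\theta_i^k-\bar\theta^k\|^2)^{1/2}$. Centering does not increase a sum of squares, so (2) and Lemma 1 give $e_{k+1}\le\sigma_2e_k+\alpha D$. As $e_0=0$, it follows that $e_k\le r$. Moreover $\|\alpha\bar g^k\|\le r$. Thus the ball of radius $r$ about $\bar\theta^k$ contains every $\theta_j^k$, and it also contains $\bar\theta^{k+1}$.

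By the mean value theorem, there is a point $\xi$ in this ball with

$$f(\bar\theta^{k+1})-f(\bar\theta^k)=\alpha\langle x,y\rangle,\qquad x=\nabla f(\xi),\quad y=\bar g^k .$$

Let $z=\nabla f(\theta_i^k)$ for any agent $i$. Between two points of the ball, $\nabla f_j$ changes by at most $2rb_j$. Averaging over $j$ gives $\|x-z\|\le\delta$ and $\|y-z\|\le\delta+\eta$. Hence

$$2\langle x,y\rangle=\|z\|^2+\|x+y-z\|^2-\|x-z\|^2-\|y-z\|^2\ \ge\ \|z\|^2-\delta^2-(\delta+\eta)^2 .$$

Take the maximum over $i$ and average over $k<K$. The left side telescopes to $2(f(\bar\theta^K)-f(\theta^0))/(K\alpha)$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 to $f_j=V_j(\cdot\,;\rho_j)$. By Lemma 1 we may take $b_j=H_j^2$ and $\eta=\lambda|\mathcal S|^{-1/2}$, so $\delta=2\beta\alpha D/(1-\sigma_2)$. Since $0\le f\le H$ and $\delta^2+(\delta+\eta)^2\le3\delta^2+2\eta^2$, we obtain (3). $\square$

**Remark 1.** If the agents start at different points, then $e_k\le r+\sigma_2^ke_0$. Use this radius at step $k$, and use $\bar\theta^0$ in place of $\theta^0$. The same proof gives (3) with its middle term doubled and with the extra term $24\beta^2e_0^2/(K(1-\sigma_2^2))$. For a given network and start, this term is $\mathcal O(1/(K\alpha))$ whenever $\alpha\le1$, which covers the step sizes of Zeng et al.

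### B.2 Proof of Theorem 2

Let $f_j=L_j^\lambda(\cdot\,;\mu_j)$, $f=\frac1N\sum_jf_j$ and $\tau=\lambda/(|\mathcal S||\mathcal A|)$.

**Proposition 1.** *Under Assumption 2, if every coordinate of $\nabla f(\theta)$ is at most $\tau$, then $V^*-V(\theta;\boldsymbol\rho)\le\lambda NM$.*

*Proof of Theorem 2.* By Lemma 1, Lemma 2 applies with $b_j=H_j^2+\lambda/|\mathcal S|$ and $\eta=0$. Since $\mathrm{RE}\ge0$, we have $\sup f-f(\theta^0)\le\Delta$. The two conditions in (6) say exactly that $\delta\le\tau/2$ and $2\Delta/(K\alpha)\le\tau^2/2$. So for some $k<K$, every agent has $\|\nabla f(\theta_i^k)\|\le\tau$. Proposition 1 bounds its error by $\lambda NM=\epsilon/2$. $\square$

### B.3 Proof of Proposition 1

Let $\pi$ and $\tilde\pi$ be policies, and run $\tilde\pi$ in task $j$ from $\nu$. Given $(s^t,a^t)$, the mean of $\mathcal R_j(s^t,a^t)+\gamma_jV_j^\pi(s^{t+1})-V_j^\pi(s^t)$ is $A_j^\pi(s^t,a^t)$. When we multiply by $\gamma_j^t$ and sum over $t$, the values telescope, leaving

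$$V_j^{\tilde\pi}(\nu)-V_j^\pi(\nu)=H_j\sum_{s\in\mathcal S_j}d_{j,\nu}^{\tilde\pi}(s)\sum_a\tilde\pi(a|s)A_j^\pi(s,a). \tag{11}$$

Fix $\pi=\pi_\theta$, and differentiate (11) in the softmax parameter of $\tilde\pi$ at $\tilde\pi=\pi$. The factor $H_jd_{j,\nu}^{\tilde\pi}(s)$ is differentiable by Lemma 1, being the value of an indicator reward. Its derivative contributes nothing, because $\sum_a\pi(a|s)A_j^\pi(s,a)=0$. Using this equation again, together with $\partial\pi(a'|s)/\partial\theta_{s,a}=\pi(a'|s)(\mathbf 1_{a'=a}-\pi(a|s))$, we get

$$\frac{\partial V_j(\theta;\nu)}{\partial\theta_{s,a}}=H_j\,d_{j,\nu}^\pi(s)\,\pi(a|s)\,A_j^\pi(s,a)\qquad(s\in\mathcal S_j).$$

The derivative is zero for $s\notin\mathcal S_j$. Combining this with (10) gives

$$\frac{\partial f}{\partial\theta_{s,a}}-\tau=\pi(a|s)\Big(G(s,a)-\frac\lambda{|\mathcal S|}\Big),\qquad G(s,a)=\frac1N\sum_{j:\,s\in\mathcal S_j}H_j\,d_{j,\mu_j}^\pi(s)A_j^\pi(s,a).$$

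The left side is nonpositive and $\pi(a|s)>0$, so $G(s,a)\le\lambda/|\mathcal S|$ for all $s,a$.

Finally, sum (11) over $j$ with $\tilde\pi=\pi^*$ and $\nu=\rho_j$. By Assumption 2, $d_{j,\rho_j}^{\pi^*}(s)=w_\theta(s)\,d_{j,\mu_j}^\pi(s)$. Also $0\le w_\theta(s)\le M$, because $d_{j,\mu_j}^\pi(s)\ge\mu_j(s)/H_j$. Therefore

$$V^*-V(\theta;\boldsymbol\rho)=N\sum_{s\in\mathcal S}w_\theta(s)\sum_a\pi^*(a|s)\,G(s,a)\le\lambda NM.\qquad\square$$
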